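\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Understanding the Dual Form of Softmax Attention\\ Through a Rank-One Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can pick up a task from examples in their prompt, an ability known as in-context learning (ICL). Ren and Liu showed that the ICL output of a softmax attention layer equals the test prediction of a dual model after one gradient step. Their argument invokes Mercer's theorem, computes the trained weights, and matches them with a feature expansion of the attention layer. In this paper, we prove the same theorem by evaluating the loss once, at a rank-one matrix built from the query. The proof is a single chain of equalities and needs no formula for the gradient or the trained weights. It covers all weights, all tokens and every feature map allowed in the original statement, and it shows that one scalar feature suffices for a given query. We then apply the same linearity to the accompanying generalization bound. This gives an elementary proof, without Rademacher complexity or contraction inequalities, and removes the factor of the output dimension.
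\end{abstract}

\section{Introduction}

A language model built from attention layers \citep{vaswani} can often solve a new task after reading a few solved instances, although its parameters stay fixed \citep{brown}. A prominent explanation of this in-context learning (ICL) is that the forward pass carries out a form of gradient descent.

Several works make this explanation precise for linear attention. \citet{irie} revisit the observation of \citet{aizerman} that a linear layer trained by gradient descent attends to its training inputs. \citet{dai} use it to view ICL as implicit fine-tuning. \citet{oswald} construct weights with which a linear attention layer takes a gradient step for least squares.

For softmax attention with arbitrary weights, the connection is the main theorem of \citet[Theorem~3.1]{renliu}. It states that the layer's output is the test prediction of a dual model $f(z)=W\phi(z)$ after one gradient step on a representation learning loss. Their argument has four stages. It obtains $\phi$ from Mercer's theorem, differentiates the loss to find the trained weights, expands attention into blocks of feature matrices, and matches the two expressions. \citet{li} reprove the theorem along the same lines. The shortest derivation we know is that of \citet{lucid} for unnormalized attention, which takes the feature map as given and again computes the gradient and the trained weights. All of these arguments determine the whole trained model, whereas the theorem concerns its value at one point. This suggests a question: \textit{Can the test prediction be read directly from the loss, without computing the trained model?}

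We show that it can. First, we isolate the only property of $\phi$ that matters and give explicit maps that have it, so that Mercer's theorem is not needed. Then we observe that the loss, evaluated at a rank-one matrix which we call the probe, already is the demonstrations' contribution to the attention output, up to the factor $-1/\eta$, where $\eta$ is the learning rate. The theorem follows in one line. Finally, we give a direct proof of the generalization bound of \citet[Theorem~3.2]{renliu}. Both theorems are due to Ren and Liu. Our contribution is the proofs, together with the weaker hypothesis and the sharper bound that they yield. No cited result is assumed in the proofs.

\section{Preliminaries}

\subsection{In-context Learning with One Attention Layer}

We work in the setting of \citet{renliu}. The context consists of demonstration tokens $x_1,\dots,x_N\in\R^{d_i}$ followed by $T\ge0$ query tokens, which we number $x_{N+1},\dots,x_{N+T}$. The current query token is $x'_{T+1}$. For arbitrary $W_K,W_Q,W_V\in\R^{d_o\times d_i}$, write
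\[
k_i=W_Kx_i,\qquad v_i=W_Vx_i,\qquad q=W_Qx'_{T+1},
\]
where the usual factor $1/\sqrt{d_o}$ is absorbed into $W_Q$. The softmax attention layer outputs
\begin{equation}\label{eq:att}
h'_{T+1}=\sum_{i=1}^{N+T}a_iv_i,\qquad a_i=\frac{e^{k_i^\top q}}{D},\qquad D=\sum_{j=1}^{N+T}e^{k_j^\top q}.
\end{equation}

\subsection{Gradient Descent on a Linear Loss}

Features lie in $\gH=\R^{d_r}$ or $\gH=\ell^2$. A weight matrix $W$ has $d_o$ rows in $\gH$. We use the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, so that $\langle W,ug^\top\rangle=u^\top Wg$ and $\|ug^\top\|=\|u\|\,\|g\|$ for $u\in\R^{d_o}$ and $g\in\gH$. By definition, $\langle\nabla\gL(W),U\rangle$ is the derivative of a loss $\gL$ at $W$ in the direction $U$. A continuous linear loss is its own derivative:
\begin{equation}\label{eq:lin}
\langle\nabla\gL(W),U\rangle=\gL(U)\qquad\text{for all }W,U.
\end{equation}

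\section{Connecting ICL with Gradient Descent Through a Probe}

In this section, we first settle which feature maps can be used. We then state the equivalence between ICL and gradient descent, and finally turn to generalization.

\subsection{Feature Maps without Mercer's Theorem}\label{sec:features}

All we ask of $\phi:\R^{d_o}\to\gH$ is
\begin{equation}\label{eq:ker}
\phi(k_i)^\top\phi(q)=e^{k_i^\top q},\qquad i=1,\dots,N+T.
\end{equation}
Every softmax feature map in the sense of \citet{renliu} satisfies Eq~(\ref{eq:ker}). So does the scalar map
\begin{equation}\label{eq:scalar}
\phi(z)=e^{z^\top q-\|q\|^2/2},
\end{equation}
because $\phi(q)=e^{\|q\|^2/2}$. This is the Nystr\"om feature \citep{williams} with the query as its only landmark.

If one map is wanted for all prompts, the standard Taylor features (see \citealp{cotter}) provide it. Let $\phi(z)$ have the coordinates $\prod_{j=1}^{d_o} z_j^{n_j}/\sqrt{n_j!}$, indexed by the integers $n_1,\dots,n_{d_o}\ge0$. Multiplying absolutely convergent series gives
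\[
\phi(z)^\top\phi(z')=\prod_{j=1}^{d_o}\sum_{n\ge0}\frac{(z_jz'_j)^n}{n!}=e^{z^\top z'},
\]
and the case $z=z'$ shows that $\phi(z)\in\ell^2$. Projecting orthogonally onto the span of the features of a finite set, such as all keys and queries of a prompt, gives a finite-dimensional map that is exact on that set.\footnote{No finite $d_r$ is exact on all of $\R^{d_o}$. For a unit vector $u$, the points $0,u,\dots,nu$ have the kernel matrix $(e^{ij})_{0\le i,j\le n}$, a Vandermonde matrix of rank $n+1$. The map into $\R^{d_r}$ in \citet{renliu} must therefore be read either with $d_r=\infty$ or as exact on the prompt. We cover both readings.}

\subsection{The Test Prediction of the Dual Model}

The dual model $f(z)=W\phi(z)$ is trained on the pairs $(k_i,v_i)$ with $i\le N$ and is tested at $q$. In the statement below, $D$ and $W_0$ are the constant and the initialization that \citet{renliu} choose in their proof.

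\begin{theorem}[\citealp{renliu}, Theorem~3.1]\label{thm:main}
Let $\phi$ be any map satisfying Eq~(\ref{eq:ker}), let $\eta>0$, and set
\begin{equation}\label{eq:loss}
\gL(W)=-\frac1{\eta D}\sum_{i=1}^{N}v_i^\top W\phi(k_i),\qquad
W_0=\frac1D\sum_{i=N+1}^{N+T}v_i\phi(k_i)^\top .
\end{equation}
After the gradient step $\widehat W=W_0-\eta\nabla\gL(W_0)$, the test prediction $\hat y_{test}=\widehat W\phi(q)$ equals the attention output $h'_{T+1}$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. We comment on three aspects of it.

\textbf{The Probe:} For $u\in\R^{d_o}$, the matrix $U=u\phi(q)^\top$ plays two roles. Paired with a weight matrix, it reads off the test prediction along $u$. Used as a weight matrix itself, it sends the key $k_i$ to $e^{k_i^\top q}u$, so its loss is an attention sum. Eq~(\ref{eq:lin}) joins these two roles, and that is the whole argument.

\textbf{Initialization and Features:} For an arbitrary $W_0$, the same line gives $\hat y_{test}=W_0\phi(q)+\sum_{i\le N}a_iv_i$. The equivalence therefore holds exactly when $W_0\phi(q)=\sum_{i>N}a_iv_i$. Inner products between two keys never occur, which explains why the single feature in Eq~(\ref{eq:scalar}) is enough. As in the original theorem, $D$ is constant in $W$ but depends on the prompt.

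\textbf{Comparison with the Existing Proof:} Of the four stages listed in the introduction, Mercer's theorem is replaced by an explicit formula. The computation of the trained weights, the block expansion of attention and the matching step are together replaced by one evaluation of $\gL$, and attention is used only in its defining form, Eq~(\ref{eq:att}). The earlier algebra is itself elementary and also rests on linearity, so the saving in length is modest. The gain is that neither a spectral theorem nor a description of the trained model is required.

\subsection{Generalization Bound without Rademacher Complexity}\label{sec:gen}

Now fix a measurable feature map $\phi$, and draw the demonstrations $\mathcal S=\{x_i\}_{i=1}^N$ independently from a task distribution $\mathcal D_{\mathcal T}$. For $w>0$, consider the class $\gF=\{f_W(x)=W\phi(W_Kx):\|W\|\le w\}$, with population and empirical losses
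\[
R(f)=-\E_{x\sim\mathcal D_{\mathcal T}}\big[(W_Vx)^\top f(x)\big],\qquad
\hat R(f)=-\frac1N\sum_{i=1}^N v_i^\top f(x_i).
\]
Let $\hat f$ be any minimizer of $\hat R$ over $\gF$, and let $K_{\mathcal S}=(\phi(k_i)^\top\phi(k_j))_{i,j\le N}$.

\begin{theorem}\label{thm:gen}
Let $\rho>0$, and suppose that $\|W_Vx\|\le\rho$ and $\|f(x)\|\le\rho$ for every token $x$ of the task and every $f\in\gF$. For any $\delta\in(0,1)$, each of the following bounds holds with probability at least $1-\delta$, simultaneously for all $f\in\gF$:
\begin{align}
R(\hat f)&\le R(f)+4\rho^2\sqrt{\frac{2\log(2/\delta)}{N}},\label{eq:gen1}\\
R(\hat f)&\le R(f)+\frac{3w\rho\sqrt{\Tr(K_{\mathcal S})}}{N}+8\rho^2\sqrt{\frac{\log(1/\delta)}{N}}.\label{eq:gen2}
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:gen}. Eq~(\ref{eq:gen2}) is Theorem~3.2 of \citet{renliu}, with explicit constants and without the factor $d_o$ in the trace term. We have spelled out the boundedness assumption in the form their proof needs, namely for all tokens and the whole class. The factor $\rho^2$ is implicit in their $O(\cdot)$, since they apply a bound for $[0,1]$-valued functions to losses in $[-\rho^2,\rho^2]$. Eq~(\ref{eq:gen1}) further shows that the trace term can be dropped when $\delta\le1/2$.

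The original proof combines the Rademacher generalization theorem, the vector contraction inequality of \citet{maurer}, Hoeffding's inequality and an estimate for an auxiliary function class. By linearity, it is enough to bound the norm of a single sum of independent matrices.

\section{Related Work}

The closest work is that of \citet{renliu}, whose setting, loss and initialization we keep. \citet{li} rederive the equivalence and interpret it as knowledge distillation. \citet{lucid} obtain unnormalized attention from the same linear objective before replacing that objective by a quadratic one. In another line of work, \citet{cheng} construct weights with which nonlinear attention performs functional gradient descent, and \citet{dragutinovic} treat the softmax denominator as a context-dependent learning rate in classification. These two results concern constructed weights and supervised losses, while Theorem~\ref{thm:main} holds for all weights.

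Our tools also have clear precedents. Measuring the effect of a training step by pairing a training gradient with a test gradient is the idea of \citet{pruthi}. \citet{ko} exchange the roles of training and test data so that the training data need only forward passes. The probe is an instance of this exchange, made exact by the linearity of the loss. Reducing a supremum over a Hilbert ball to the norm of a mean is standard for kernel mean embeddings \citep{gretton}, and the mean of $v\phi(k)^\top$ appears in the ICL analyses of \citet{zhang} and \citet{li}. Lemma~\ref{lem:hoeffding} is a known inequality, and its proof through the hyperbolic cosine follows the method of \citet{pinelis}.

\section{Conclusion}

We have proved the equivalence between one softmax attention layer and one gradient step of its dual model by evaluating the loss at a rank-one probe. Linearity also gives an elementary proof of the generalization bound, with no dependence on the output dimension. Two limitations of the original results remain: (1) the normalizer and the initialization depend on the prompt; (2) the generalization bound concerns the constrained minimizer of the dual loss, and not the task error of the Transformer.

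\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The claim is that $\hat y_{test}=(W_0-\eta\nabla\gL(W_0))\phi(q)$ equals $h'_{T+1}$, with $\gL$ and $W_0$ as in Eq~(\ref{eq:loss}).

\begin{proof}
For any $u\in\R^{d_o}$, let $U=u\phi(q)^\top$, so that $U\phi(k_i)=Da_iu$ by Eq~(\ref{eq:ker}). Since $\gL$ is linear, Eq~(\ref{eq:lin}) gives
\[
u^\top\hat y_{test}=\langle\widehat W,U\rangle=\langle W_0,U\rangle-\eta\gL(U)
=\sum_{i>N}a_iv_i^\top u+\sum_{i\le N}a_iv_i^\top u=u^\top h'_{T+1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

\subsection{Concentration of a Sum of Vectors}

We use Hoeffding's inequality in Hilbert space, and include its short proof.

\begin{lemma}[see \citealp{pinelis}]\label{lem:hoeffding}
Let $\xi_1,\dots,\xi_N$ be independent mean-zero random vectors in a separable real Hilbert space, with $\|\xi_i\|\le c$ for some $c>0$. Then $S=\sum_i\xi_i$ satisfies $\Prob(\|S\|\ge t)\le2e^{-t^2/(2Nc^2)}$ for all $t>0$.
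\end{lemma}

\begin{proof}
For $\lambda>0$, the function $g(y)=\cosh(\lambda\sqrt y)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. Fix a vector $s$ of norm $r$. Then
\[
\|s+\xi_i\|^2\le r^2+c^2+2\langle s,\xi_i\rangle .
\]
The right side lies in $[(r-c)^2,(r+c)^2]$, and its mean is the midpoint of this interval. Bounding $g$ by its chord gives
\[
\E\cosh(\lambda\|s+\xi_i\|)\le\frac{\cosh(\lambda(r-c))+\cosh(\lambda(r+c))}{2}=\cosh(\lambda r)\cosh(\lambda c).
\]
By independence and induction, $\E\cosh(\lambda\|S\|)\le\cosh^N(\lambda c)\le e^{N\lambda^2c^2/2}$. Markov's inequality now yields $\Prob(\|S\|\ge t)\le2e^{-\lambda t+N\lambda^2c^2/2}$, and we take $\lambda=t/(Nc^2)$.
\end{proof}

\subsection{The Generalization Bound}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $k=W_Kx$ for a token $x$ of the task, and let $u\in\R^{d_o}$ be a unit vector. If $\phi(k)\ne0$, the probe $W=w\,u\phi(k)^\top/\|\phi(k)\|$ has norm $w$, so the assumption gives $w\|\phi(k)\|=\|f_W(x)\|\le\rho$. Hence the matrices $Z_i=v_i\phi(k_i)^\top$ satisfy $\|Z_i\|\le B:=\rho^2/w$.

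Put $S=\sum_{i=1}^N(Z_i-\E Z_i)$. By linearity, $R(f_W)-\hat R(f_W)=\langle W,S\rangle/N$. Write $\hat f=f_{W^*}$ with $\|W^*\|\le w$. For every $W$ with $\|W\|\le w$ we have $\hat R(\hat f)\le\hat R(f_W)$, and therefore
\begin{equation}\label{eq:excess}
R(\hat f)-R(f_W)\le\frac{\langle W^*-W,S\rangle}{N}\le\frac{2w\|S\|}{N}.
\end{equation}
By Lemma~\ref{lem:hoeffding} with $c=2B$, we have $\|S\|\le2B\sqrt{2N\log(2/\delta)}$ with probability at least $1-\delta$. This proves Eq~(\ref{eq:gen1}). It also proves Eq~(\ref{eq:gen2}) for $\delta\le1/2$, since then $\log(2/\delta)\le2\log(1/\delta)$.

It remains to check Eq~(\ref{eq:gen2}) in the low-confidence range $p:=1-\delta<1/2$. Let $V=\sum_i\|Z_i\|^2$. Then $V\le NB^2$ and $V\le\rho^2\Tr(K_{\mathcal S})$, and independence gives $\E\|S\|^2\le\E V$. If $\E V\ge2NB^2p$, then
\[
2NB^2p\le\E V\le\E\big[2V-\|S\|^2\big]\le2NB^2\,\Prob\big(\|S\|^2\le2V\big),
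\]
so $\|S\|^2\le2V$ with probability at least $p$. Otherwise, Markov's inequality gives $\|S\|^2\le4NB^2p$ with probability at least $1/2>p$. In either case, with probability at least $1-\delta$,
\[
\|S\|\le\rho\sqrt{2\Tr(K_{\mathcal S})}+2B\sqrt{Np}.
\]
Inserting this into Eq~(\ref{eq:excess}) and using $p\le\log(1/\delta)$ and $2\sqrt2\le3$ gives Eq~(\ref{eq:gen2}).
\end{proof}

\end{document}
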